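# A Linear Dynamic Detector Attains the Optimal Worst-Case Miss Exponent of Input Watermarking Against Replay Attacks in LQG Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replay attacks on a linear Gaussian plant under steady-state LQG control are considered. Khazraei, Kebriaei and Salmasi feed the residual back to the input through a stable filter, and show that the attack is eventually revealed if a certain detection matrix is unstable. We find the exact rate. For a $\chi^2$ test with suitably growing thresholds, the miss probability decays with exponent $\sum_i\log\max(1,|\lambda_i|)$, where the $\lambda_i$ are the eigenvalues of that matrix. The upper bound is non-asymptotic and covers every forgery computed from past measurements. We then bound the exponent of every causal input watermark with a given LQG loss, for any test with vanishing false alarm probability, when the recording comes from an independent run. The bound is the value of a convex program. It is attained by a linear filter with a feedthrough term whose order is at most that of the plant. If the state matrix is invertible and the LQG controller is stable, this filter is strictly better than every open-loop watermark at every positive loss.

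## I. INTRODUCTION

A networked controller knows its plant only through the measurements it receives. An adversary who substitutes old measurements for current ones can therefore act on the plant unobserved. Mo and Sinopoli [1] showed that such a replay can pass the usual $\chi^2$ test, and proposed adding a random watermark to the control input. The watermark raises the control cost, so one wants the best detection that a given loss allows.

This question has been studied for several classes of watermarks. White Gaussian signals are optimized in [2], stationary Gaussian signals in [3], and periodic schedules in [4]. Sequential tests are analyzed in [5], and a watermark switched on according to the data is designed in [6]. Nonlinear plants are treated in [7]. Methods that encode the data at the sensor, such as [8], need additional equipment and are outside our scope.

The closest work is that of Khazraei, Kebriaei and Salmasi [9], where the watermark is the output of a stable filter driven by the residual. Their Theorem 1 states that the attack is detected if a matrix $\Delta$ has an eigenvalue outside the unit circle. Their Theorem 2 provides such a filter under a rank condition. The filter is then tuned by a non-convex program that constrains the spectral radius of $\Delta$. No bound on the miss probability or guarantee of optimality is given, and the comparison with white watermarks is by simulation.

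The contributions of this paper are as follows.

1. For every such filter in steady state, we bound the miss probability at every horizon and find its exact exponent. The bound holds even if the attacker knows the design and all past measurements (Theorem 1).
2. Against an independent recording, and with vanishing false alarm probability, no causal input watermark with loss at most $\varepsilon$ has an exponent above the value $\mathcal E(\varepsilon)$ of a convex program. Nonlinear, time-varying and randomized schemes are included (Theorem 2).
3. The filter of [9], with a feedthrough term added, attains $\mathcal E(\varepsilon)$ using the $\chi^2$ test. Its order is at most that of the plant, and no rank condition is needed (Theorem 3). The case without feedthrough is also solved (Corollary 1).
4. Suppose that the LQG controller is stable, which is the case where a watermark is needed, and that the state matrix is invertible. Then all open-loop watermarks, including those of [1]–[4], fall short of $\mathcal E(\varepsilon)$ by a positive margin for each $\varepsilon>0$ (Theorem 4).

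Several ideas are borrowed. Umsonst and Sandberg [10] showed that unstable controller poles prevent an eavesdropper from learning the controller state; Theorem 1 turns this effect into a detection bound. Bounding the success of an impersonator by mutual information is classical in authentication theory [11]. Our optimal filter has the form of a Schalkwijk–Kailath encoder [12], and the link between unstable eigenvalues and feedback communication rates is due to Elia [13].

The convex program and the averaging argument of Lemma 1 are adapted from work of Sabag, Kostina and Hassibi on feedback capacity [14], [15], which was extended to communication through LQG systems in [16], [17]. Lemma 2 removes the need for injected noise. Results of that kind are known for scalar channels [18] and in covariance steering [19]. We prove the versions needed here directly.

## II. PRELIMINARIES

### A. System Model

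The plant is
$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad y(t)=Cx(t)+v(t),\tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^p$. The noises are independent, white, centered and Gaussian, with covariances $Q\succeq0$ and $R\succ0$. The pair $(A,B)$ is controllable and $(A,C)$ is observable.

### B. Controller Structure

The cost is
$$J=\limsup_{N\to\infty}\frac1N\sum_{t<N}\mathbb E\,[x(t)^\top Wx(t)+u(t)^\top Uu(t)],$$
where $W\succeq0$ and $U\succ0$. We assume that the control and filter Riccati equations have stabilizing solutions $P$ and $\Sigma_e$. Put
$$S=B^\top PB+U,\quad K=-S^{-1}B^\top PA,\quad H=C\Sigma_eC^\top+R,\quad L=\Sigma_eC^\top H^{-1}.$$
Write $\bar x(t)$ for the one-step prediction of the state and $\xi(t)$ for the watermark. The controller is
$$r=y-C\bar x,\qquad \hat x=\bar x+Lr,\qquad u=K\hat x+\xi,\qquad \bar x(t+1)=A\hat x(t)+Bu(t).$$
With $F=A+BK$ and $\Gamma=F(I-LC)$, this gives
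$$\begin{aligned}\bar x(t+1)&=F\bar x(t)+FLr(t)+B\xi(t)\\&=\Gamma\bar x(t)+FLy(t)+B\xi(t).\end{aligned}\tag{2}$$
The matrix $F$ is Schur. The matrix $\Gamma$, which is the state matrix of the LQG controller, need not be.

## III. PROBLEM FORMULATION

### A. Attack Model

From time $0$ on, the controller receives a sequence $y^a$ instead of $y$. Anything else the attacker does to the plant is then invisible to the controller. We consider three attacks.

1. *Replay with delay $\tau$:* $y^a(t)=y(t-\tau)$ for $0\le t<\tau$. This is the attack of [9].
2. *Independent replay*, written $\tau=\infty$: $y^a$ is the output of an independent attack-free run of the same closed loop.
3. *Forgery:* $y^a$ is any measurable function of $\{y(s):s<0\}$ and of randomness independent of the loop. The function may depend on all model and design matrices.

Both replays are forgeries. A forger does not read the input $u$ or the true outputs at times $t\ge0$.

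### B. Detection Schemes

Let $\omega$ denote everything the defender holds at time $0$, including random numbers to be used later. The vector $\bar x(0)$ is a square-integrable function of $\omega$. The Kalman filter is in steady state: $x(0)-\bar x(0)\sim\mathcal N(0,\Sigma_e)$, and this error, $\omega$ and the noises at times $t\ge0$ are independent.

A *scheme* consists of square-integrable watermarks
$$\xi(t)=\pi_t(\omega,y(0),\dots,y(t))$$
and, for each horizon $N$, a test based on $\omega$ and $Y_N=(y(0),\dots,y(N-1))$. The maps $\pi_t$ and the tests are arbitrary measurable functions. The scheme is *open-loop* if every $\pi_t$ depends on $\omega$ only.

Known inputs do not affect the Kalman filter error. Hence, without attack, $r(t)\sim\mathcal N(0,H)$ is independent of $(\omega,y(0),\dots,y(t-1))$ for every scheme.

Let $P_F(N)$ be the probability of an alarm without attack, and $P_M(N)$ the probability of no alarm under attack. The *miss exponent* is $\limsup_N-\frac1N\log P_M(N)$. The *$\chi^2$ test* with threshold $\eta$ raises an alarm if
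$$g(t)=r(t)^\top H^{-1}r(t)>\eta\quad\text{for some }0\le t<N.$$

**Remark 1.** A defender who stores every sample recognizes an exact repetition at no loss. No finite bound on the exponent of all schemes can therefore hold for finite $\tau$. Independent replay models a recording older than the defender's memory, or one taken from a copy or simulation of the loop. Our bounds on all schemes use $\tau=\infty$. The guarantees for our detector hold for every $\tau$.

**Notation.** The superscript $a$ marks signals under attack. Logarithms are natural, $H_N=I_N\otimes H$, and $\dagger$ is the pseudoinverse. Spectral densities are normalized so that their average over $[-\pi,\pi]$ is the covariance.

## IV. ATTACK DETECTOR SIGNAL DYNAMICS

A *linear dynamic detector* of order $q\ge0$ is
$$\zeta(t+1)=\tilde A\zeta(t)+\tilde Mr(t),\qquad \xi(t)=\tilde K\zeta(t)+\tilde Dr(t),\tag{3}$$
where $\tilde A\in\mathbb R^{q\times q}$ is Schur. The filter of [9] is the case $q=n$, $\tilde D=0$. It is driven there by $y-C\hat x=RH^{-1}r$, which only rescales $\tilde M$.

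For $X=(\bar x,\zeta)$, equations (2) and (3) become
$$X(t+1)=\Theta X(t)+\mathcal Br(t)=\Delta X(t)+\mathcal By(t),\qquad r(t)=y(t)-\mathcal CX(t),\tag{4}$$
where $\mathcal C=[C\ \ 0]$ and
$$\Theta=\begin{bmatrix}F&B\tilde K\\0&\tilde A\end{bmatrix},\quad \mathcal B=\begin{bmatrix}FL+B\tilde D\\ \tilde M\end{bmatrix},\quad \Delta=\Theta-\mathcal{BC}=\begin{bmatrix}\Gamma-B\tilde DC&B\tilde K\\-\tilde MC&\tilde A\end{bmatrix}.$$
Since $\Theta$ is Schur, the attack-free loop is stable. Whenever a detector (3) is used, we assume that the loop is in its stationary regime before the attack. The matrix $\Delta$ is the detection matrix of [9]. Counting eigenvalues with multiplicity, define
$$h(\Delta)=\sum_i\log\max(1,|\lambda_i(\Delta)|).$$

### A. Detection of Replay Attack Using a Linear Dynamic Detector

We use two published results.

* *Prediction formula* [20]. If a stationary vector process has spectral density $f$ and $\log\det f$ is integrable, its one-step prediction error covariance has determinant $\exp\big(\frac1{2\pi}\int_{-\pi}^{\pi}\log\det f\big)$.
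* *Gaussian correlation inequality* [21]. A centered Gaussian measure $\gamma$ on a Euclidean space satisfies $\gamma(E_1\cap E_2)\ge\gamma(E_1)\gamma(E_2)$ for closed convex sets $E_1,E_2$ symmetric about the origin.

**Theorem 1.** *Consider a detector (3) in steady state, with the $\chi^2$ test. Let $h=h(\Delta)$, and let $d$ be the number of eigenvalues of $\Delta$ of modulus at least one.*

*(a) For every forgery, every $N\ge1$ and every $\eta>0$,*
$$P_M(N)\le(1+N\eta)^{d/2}e^{-hN},\qquad P_F(N)\le2^{p/2}Ne^{-\eta/4}.\tag{5}$$

*(b) If $h>0$, then for every forgery and every $t\ge0$,*
$$\Pr\big(g^a(t)\le\eta\big)\le\left(\frac{p(t+1)\eta}{e^{2h(t+1)/d}-1}\right)^{1/2}.$$

*(c) Let the thresholds satisfy $\eta_N/\log N\to\infty$ and $\log\eta_N=o(N)$. Then $P_F(N)\to0$, and $-\frac1N\log P_M(N)\to h$ uniformly over replays with $N\le\tau\le\infty$.*

*Proof.* Without attack, $y$ has spectral density $\mathcal WH\mathcal W^*$, where
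$$\mathcal W(z)=I+\mathcal C(zI-\Theta)^{-1}\mathcal B,\qquad \det\mathcal W(z)=\frac{\det(zI-\Delta)}{\det(zI-\Theta)}.$$
By Jensen's formula, the average of $\log|e^{i\theta}-\lambda|$ is $\log\max(1,|\lambda|)$. Let $\mathcal Y^-$ be the $\sigma$-field generated by $\{y(s):s<0\}$. The prediction formula gives $\det\operatorname{cov}(y(0)\mid\mathcal Y^-)=e^{2h}\det H$. By stationarity and successive conditioning,
$$\det\operatorname{cov}(Y_N\mid\mathcal Y^-)=e^{2hN}\det H_N.\tag{6}$$

For any received sequence, (4) shows that the stacked residuals are
$$r_N=\mathcal T_NY_N-\mathcal O_NX(0).\tag{7}$$
Here $\mathcal O_N$ has block rows $\mathcal C\Delta^t$, $0\le t<N$, and $\mathcal T_N$ is lower triangular with unit diagonal. Without attack, $r_N\sim\mathcal N(0,H_N)$ is independent of $(X(0),\mathcal Y^-)$. Put
$$\Sigma_\infty=\operatorname{cov}(X(0)\mid\mathcal Y^-),\qquad \mathcal M_N=H_N^{-1/2}\mathcal O_N\Sigma_\infty\mathcal O_N^\top H_N^{-1/2}.$$
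Then (6) and (7) give
$$\det(I+\mathcal M_N)=e^{2hN}.\tag{8}$$

Let $\mathcal P$ be the spectral projection of $\Delta$ for the open unit disc. By (4), $\mathcal PX(0)=\sum_{j\ge1}\Delta^{j-1}\mathcal{PB}\,y(-j)$ in mean square. This vector is $\mathcal Y^-$-measurable, so $\operatorname{rank}\Sigma_\infty\le d$. Let $\mu_1,\mu_2,\dots$ be the positive eigenvalues of $\mathcal M_N$. There are at most $d$ of them.

(a) Condition on $\mathcal Y^-$ and on the attacker's randomness. Then $Y_N^a$ is fixed, and by (7) the vector $H_N^{-1/2}r_N^a$ is Gaussian with covariance $\mathcal M_N$. If there is no alarm, its squared norm is at most $N\eta$. Its coordinates in an orthonormal eigenbasis of $\mathcal M_N$ are independent. Whatever its mean, a coordinate of variance $\mu$ lies in $[-\sqrt{N\eta},\sqrt{N\eta}]$ with probability at most
$$\min\left(1,\frac{N\eta}{\mu}\right)^{1/2}\le\left(\frac{1+N\eta}{1+\mu}\right)^{1/2}.$$
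Multiplying these bounds and using (8) proves the first inequality in (5). The second follows from a union bound and $\mathbb Ee^{g(t)/4}=2^{p/2}$.

(b) Since $X(1)=\Delta X(0)+\mathcal By(0)$, stationarity gives
$$\Sigma_\infty=\Delta\operatorname{cov}\big(X(0)\mid\mathcal Y^-,y(0)\big)\Delta^\top\preceq\Delta\Sigma_\infty\Delta^\top.$$
The $p\times p$ diagonal blocks of $\mathcal M_N$ are therefore nondecreasing. Take $N=t+1$. By (8), $\operatorname{tr}\mathcal M_N\ge\max_i\mu_i\ge e^{2hN/d}-1$. So the last block, which is the conditional covariance of $H^{-1/2}r^a(t)$, has an eigenvalue of at least $(e^{2hN/d}-1)/(pN)$. Bounding the corresponding coordinate as in (a) proves the claim.

(c) By (5), only a lower bound on $P_M$ is needed. Let $r_N^\tau$ and $X^\tau$ be the residuals and the initial controller state of the recorded run. By (7),
$$H_N^{-1/2}r_N^a=H_N^{-1/2}r_N^\tau-\sigma,\qquad \sigma=H_N^{-1/2}\mathcal O_N\big(X(0)-X^\tau\big).$$
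The pair $(r_N^\tau,\sigma)$ is centered Gaussian. There is no alarm on the intersection of
$$E_1=\{|\sigma|\le1\},\qquad E_2=\Big\{\max_{t<N}|H^{-1/2}r^\tau(t)|\le\sqrt{\eta_N}-1\Big\}.$$
The correlation inequality gives $P_M\ge\Pr(E_1)\Pr(E_2)$. The probability of $E_2$ does not depend on $\tau$, and tends to one by (5).

The covariance of $\sigma$ has rank at most $k=n+q$. A standard normal variable lies in $[-s,s]$ with probability at least $\frac12\min(1,s)$. Requiring each principal coordinate of $\sigma$ to have modulus at most $k^{-1/2}$ gives
$$\Pr(E_1)\ge(4k)^{-k/2}\det(I+\operatorname{cov}\sigma)^{-1/2}.$$
Since $\operatorname{cov}(X(0)-X^\tau)\preceq4\operatorname{cov}X(0)$, equation (7) for the attack-free loop yields
$$\det(I+\operatorname{cov}\sigma)\le4^k\,\frac{\det\operatorname{cov}Y_N}{\det H_N}=e^{2hN+o(N)}.$$
The last step holds because the prediction error covariance from a finite past converges to that from the infinite past. None of these bounds depends on $\tau$. ∎

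**Remark 2.** The condition $h>0$ is the hypothesis of [9, Theorem 1], and part (b) gives its conclusion with an explicit rate. The bound in (b) is summable. So if a forgery continues indefinitely, almost surely all but finitely many samples raise an alarm, and the alarm-counting rule of [9] is triggered. Part (c) shows that the hypothesis is also necessary for a positive exponent under these thresholds. The exponent depends on all the unstable eigenvalues, so we optimize $h(\Delta)$ in place of the spectral radius.

### B. Performance Loss

The *loss* of a scheme is
$$\ell=\limsup_{N\to\infty}\frac1N\sum_{t<N}\mathbb E\,\xi(t)^\top S\xi(t),$$
evaluated without attack. The following standard fact explains the name. Here $J^*$ is the cost for $\xi=0$.

**Proposition 1.** *If $\mathbb E|x(N)|^2=o(N)$, in particular for every detector (3), then $J=J^*+\ell$.*

*Proof.* The control Riccati equation gives
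$$x^\top Wx+u^\top Uu=(u-Kx)^\top S(u-Kx)+x^\top Px-(Ax+Bu)^\top P(Ax+Bu).$$
After taking expectations and averaging, the last two terms telescope and contribute $\operatorname{tr}(PQ)$. Also $u-Kx=\xi-K(x-\hat x)$. The error $x(t)-\hat x(t)$ is centered and independent of $\xi(t)$, and its law does not depend on the scheme. ∎

### C. Optimization Problem

For $\Sigma\succeq0$ define
$$\varphi(\Sigma)=\frac12\log\frac{\det(C\Sigma C^\top+H)}{\det H},\qquad \psi(\Sigma)=\Sigma-\Sigma C^\top(C\Sigma C^\top+H)^{-1}C\Sigma.$$
Both maps are continuous, nondecreasing and concave. For $\psi$, this follows because it is the minimum over $L_1$ of $(I-L_1C)\Sigma(I-L_1C)^\top+L_1HL_1^\top$ in the semidefinite order.

The decision variable is a symmetric matrix $\Omega$ of size $n+m$, with diagonal blocks $Z\in\mathbb R^{n\times n}$ and $\Pi\in\mathbb R^{m\times m}$. Put $\Sigma(\Omega)=[\Gamma\ \ B]\,\Omega\,[\Gamma\ \ B]^\top$ and consider
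$$\begin{aligned}\mathcal E(\varepsilon)=\max_{\Omega\succeq0}\ \ &\varphi(\Sigma(\Omega))\\ \text{s.t.}\ \ &\operatorname{tr}(S\Pi)\le\varepsilon,\qquad Z\preceq\psi(\Sigma(\Omega)).\end{aligned}\tag{9}$$
With $\Sigma=\Sigma(\Omega)$, the last constraint is the linear matrix inequality
$$\begin{bmatrix}\Sigma-Z&\Sigma C^\top\\C\Sigma&C\Sigma C^\top+H\end{bmatrix}\succeq0.\tag{10}$$
Thus (9) is a convex determinant maximization problem, and $\mathcal E$ is nondecreasing and concave.

**Proposition 2.** *For every $\varepsilon\ge0$, the feasible set of (9) is nonempty and compact.*

*Proof.* The set is closed and contains $0$, and $\Pi$ is bounded on it. Multiply (10) on the left by $[\Gamma\ \ FL]$ and on the right by its transpose. Since $\Gamma+FLC=F$, we get
$$\Gamma Z\Gamma^\top\preceq F\Sigma F^\top+FLHL^\top F^\top.$$
Choose $\kappa>0$ such that $\sqrt{1+\kappa}\,F$ is Schur. Then
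$$\Sigma\preceq(1+\kappa)\Gamma Z\Gamma^\top+(1+\kappa^{-1})B\Pi B^\top\preceq(1+\kappa)F\Sigma F^\top+cI$$
for a constant $c$. Iterating this inequality bounds $\Sigma$. Hence $Z\preceq\Sigma$ and $\Omega$ are bounded. ∎

We first show that (9) limits all schemes. Let $\mathcal I_N$ be the mutual information between $\omega$ and $Y_N$ without attack.

**Lemma 1.** *Every scheme with $\ell\le\varepsilon$ satisfies $\limsup_N\mathcal I_N/N\le\mathcal E(\varepsilon)$.*

*Proof.* Let $\Sigma_t$ be the error covariance of the best affine estimate of $\bar x(t)$ from $y(0),\dots,y(t-1)$. Let $\Omega_t$, with blocks $Z_t$ and $\Pi_t$, be the error covariance of the best affine estimate of $(\bar x(t),\xi(t))$ from $y(0),\dots,y(t)$.

We have $y(t)=C\bar x(t)+r(t)$, and $r(t)$ is independent of $\bar x(t)$ and the earlier outputs. So the linear innovation of $y(t)$ has covariance $C\Sigma_tC^\top+H$, and $Z_t=\psi(\Sigma_t)$. By (2), $\Sigma_{t+1}=\Sigma(\Omega_t)$.

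Given $\omega$, the differential entropy of $Y_N$ is that of $\mathcal N(0,H_N)$. Without conditioning, it is at most that of a Gaussian vector with the same covariance. Therefore $\mathcal I_N\le\sum_{t<N}\varphi(\Sigma_t)$.

Let $\bar\Omega_N$, $\bar Z_N$ and $\bar\Sigma_N$ be the averages over $0\le t<N$. Then $\bar\Sigma_N\preceq\Sigma(\bar\Omega_N)+\Sigma_0/N$. Concavity and monotonicity give
$$\frac{\mathcal I_N}N\le\varphi\Big(\Sigma(\bar\Omega_N)+\frac{\Sigma_0}N\Big),\qquad \bar Z_N\preceq\psi\Big(\Sigma(\bar\Omega_N)+\frac{\Sigma_0}N\Big).$$
The matrix $\Omega_t$ is dominated by the second moment of $(\bar x(t),\xi(t))$. These moments have bounded averages, by (2), because $F$ is Schur and $\ell\le\varepsilon$. Thus $\bar\Omega_N$ is bounded, and each of its limit points is feasible for (9). Passing to a convergent subsequence along which $\mathcal I_N/N$ tends to its upper limit proves the claim. ∎

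**Theorem 2.** *Every scheme with $\ell\le\varepsilon$ and $P_F(N)\to0$ has miss exponent at most $\mathcal E(\varepsilon)$ against independent replay.*

*Proof.* Under independent replay, the law of $(\omega,Y_N^a)$ is the product of the marginals of the attack-free law of $(\omega,Y_N)$. The relative entropy of the attack-free law with respect to this product is $\mathcal I_N$. The data processing inequality, applied to the outcome of the test, gives
$$\mathcal I_N\ge(1-P_F)\log\frac{1-P_F}{P_M}+P_F\log\frac{P_F}{1-P_M}\ge(1-P_F)\log\frac1{P_M}-\log2.\tag{11}$$
Now apply Lemma 1. ∎

The next lemma converts a solution of (9) into an unstable invariant subspace.

**Lemma 2.** *For every $\varepsilon\ge0$ there are $0\le q\le n$ and matrices $V\in\mathbb R^{n\times q}$, $K_0\in\mathbb R^{m\times q}$, $\Lambda\in\mathbb R^{q\times q}$ such that*
$$\Gamma V+BK_0\Lambda=V\Lambda,\qquad \Lambda^\top\Lambda=I+V^\top C^\top H^{-1}CV,\tag{12}$$
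$$\operatorname{tr}(SK_0K_0^\top)\le\varepsilon,\qquad \log|\det\Lambda|=\mathcal E(\varepsilon),\tag{13}$$
*and all eigenvalues of $\Lambda$ have modulus greater than one. An empty determinant equals one.*

*Proof.* *Step 1: a maximizer with $Z=\psi(\Sigma)$.* Among the maximizers of (9), choose one with the largest $\operatorname{tr}Z$, and write $\Sigma=\Sigma(\Omega)$. Replacing $Z$ by $\psi(\Sigma)$ does not decrease $\Omega$ or $\Sigma(\Omega)$ in the semidefinite order. By monotonicity, the new point is again a maximizer. Hence $Z=\psi(\Sigma)$.

If $\Sigma=0$, take $q=0$. Otherwise write $\Sigma=VV^\top$ with $V$ of full column rank $q$, and put
$$\Upsilon=(I+V^\top C^\top H^{-1}CV)^{1/2}.$$
Then $\log\det\Upsilon=\mathcal E(\varepsilon)$, and the matrix inversion lemma gives $Z=V\Upsilon^{-2}V^\top$.

*Step 2: an orthogonal coupling.* Let $(s,\xi)\sim\mathcal N(0,\Omega)$. We can write $s=V\Upsilon^{-1}a$ and $\Gamma s+B\xi=Vb$, where $a$ and $b$ are standard normal vectors in $\mathbb R^q$. The matrix $T_0=\mathbb E\,ba^\top$ lies in the unit ball $\mathbb B$ of the operator norm. Put $V_1=\Gamma V\Upsilon^{-1}$ and
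$$\Psi(T)=[V\ \ -V_1]\begin{bmatrix}I&T\\T^\top&I\end{bmatrix}[V\ \ -V_1]^\top.$$
This map is affine and is positive semidefinite on $\mathbb B$. Since $Vb-V_1a=B\xi$, we have $\Psi(T_0)=B\Pi B^\top$.

Let $B^\sharp=S^{-1/2}(BS^{-1/2})^\dagger$. Then $BB^\sharp$ is the orthogonal projection onto the range of $B$, and $S^{1/2}B^\sharp BS^{-1/2}$ is also an orthogonal projection. Define the affine functions
$$f_1(T)=\operatorname{tr}\big((I-BB^\sharp)\Psi(T)\big),\qquad f_2(T)=\operatorname{tr}\big(SB^\sharp\Psi(T)B^{\sharp\top}\big).$$
They satisfy $f_1\ge0$ on $\mathbb B$, $f_1(T_0)=0$ and $f_2(T_0)\le\operatorname{tr}(S\Pi)\le\varepsilon$.

It follows that $\{T\in\mathbb B:f_1(T)=0\}$ is a nonempty compact face of $\mathbb B$. The function $f_2$ attains its minimum over this face at an extreme point $T$, which is then extreme in $\mathbb B$. Such a $T$ is orthogonal, because a singular value below one could be perturbed in both directions. Consequently
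$$\Psi(T)=(V-V_1T^\top)(V-V_1T^\top)^\top.$$

Set $\Lambda=T\Upsilon$ and $K_0=B^\sharp(V-V_1T^\top)$. From $f_1(T)=0$ we obtain $BK_0=V-V_1T^\top=V-\Gamma V\Lambda^{-1}$. From $f_2(T)\le\varepsilon$ we obtain the bound in (13). Finally $\Lambda^\top\Lambda=\Upsilon^2$. This proves (12) and (13).

*Step 3: removing eigenvalues of modulus one.* By (12), $\Lambda^\top\Lambda\succeq I$, so no eigenvalue of $\Lambda$ has modulus below one. Suppose that $\Lambda e=\lambda e$ with $e\ne0$ and $|\lambda|=1$. Then (12) forces $CVe=0$. Hence $\Lambda^\top\Lambda e=e$ and $\Lambda^\top e=\lambda^{-1}e$.

The span of the real and imaginary parts of $e$ is thus invariant under both $\Lambda$ and $\Lambda^\top$, and $\Lambda$ is an isometry on it. Let the columns of $O$ be an orthonormal basis of its orthogonal complement. The triple $(VO,K_0O,O^\top\Lambda O)$ again satisfies (12) and (13), with a smaller $q$. Finitely many such reductions complete the proof. ∎

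**Theorem 3.** *Let $\varepsilon\ge0$ and take $V,K_0,\Lambda$ from Lemma 2. The detector*
$$\zeta(t+1)=\Lambda^{-\top}\big(\zeta(t)-V^\top C^\top H^{-1}r(t)\big),\qquad \xi(t)=K_0\zeta(t+1)\tag{14}$$
*has the form (3), order at most $n$, loss at most $\varepsilon$, and $h(\Delta)=\mathcal E(\varepsilon)$. In steady state and with the $\chi^2$ test, it satisfies*
$$P_M(N)\le(1+N\eta)^n\,e^{-N\mathcal E(\varepsilon)}$$
*against every forgery. With thresholds as in Theorem 1(c), it therefore attains the bound of Theorem 2. Moreover, $\mathcal E(\varepsilon)>0$ for every $\varepsilon>0$.*

*Proof.* The parameters are
$$\tilde A=\Lambda^{-\top},\quad \tilde M=-\Lambda^{-\top}V^\top C^\top H^{-1},\quad \tilde K=K_0\tilde A,\quad \tilde D=K_0\tilde M,$$
and $\tilde A$ is Schur. The second identity in (12) gives
$$\tilde A\tilde A^\top+\tilde MH\tilde M^\top=I,\qquad \tilde A-\tilde MCV=\Lambda.\tag{15}$$
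By the first of these, $\zeta$ has stationary covariance $I$, so $\ell=\operatorname{tr}(SK_0K_0^\top)\le\varepsilon$. By the second,
$$\Delta\begin{bmatrix}V\\I\end{bmatrix}=\begin{bmatrix}\Gamma V+BK_0\Lambda\\ \Lambda\end{bmatrix}=\begin{bmatrix}V\\I\end{bmatrix}\Lambda.$$
Hence $h(\Delta)\ge\log|\det\Lambda|=\mathcal E(\varepsilon)$. The reverse inequality follows from Theorems 1 and 2. The bound on $P_M$ is (5) with $d\le2n$.

For positivity, consider in steady state an independent white Gaussian watermark of covariance $cI$, whose loss is $c\operatorname{tr}S$. The output has spectral density $f_0+cG_FG_F^*$, where $f_0$ is the density without watermark and $G_F(z)=C(zI-F)^{-1}B$. The function $\log\det f_0$ is integrable, as in the proof of Theorem 1. Lemma 1 and the prediction formula give
$$\mathcal E(c\operatorname{tr}S)\ge\lim_N\frac{\mathcal I_N}N=\frac1{4\pi}\int_{-\pi}^{\pi}\log\frac{\det(f_0+cG_FG_F^*)}{\det H}\,d\theta.$$
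Since $(F,B)$ is controllable and $C\ne0$, we have $G_F\not\equiv0$. The right side therefore tends to infinity with $c$. So $\mathcal E$ is concave, unbounded and nonnegative, and hence positive on $(0,\infty)$. ∎

The feedthrough term in (14) uses $y(t)$, which the controller already needs to compute $K\hat x(t)$. It can be dropped if the competing schemes are restricted in the same way. Call a scheme *strictly causal* if $\xi(t)$ does not depend on $y(t)$. Let $\mathcal E_1(\varepsilon)$ be the value of (9) with $(\Gamma,B,C)$ replaced by
$$\check\Gamma=\begin{bmatrix}\Gamma&B\\0&0\end{bmatrix},\qquad\check B=\begin{bmatrix}0\\I\end{bmatrix},\qquad\check C=[C\ \ 0].$$

**Corollary 1.** *Among strictly causal schemes with $\ell\le\varepsilon$ and $P_F(N)\to0$, the largest miss exponent against independent replay is $\mathcal E_1(\varepsilon)$. It is positive for $\varepsilon>0$, and it is attained by a detector (3) with $\tilde D=0$ and order at most $n+m$.*

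*Proof.* Regard $(\bar x(t),\xi(t))$ as the state and $\xi(t+1)$ as the input. Then (2) holds for the new matrices, with $FL$ replaced by $\begin{bmatrix}FL\\0\end{bmatrix}$ and $F$ by the Schur matrix $\begin{bmatrix}F&B\\0&0\end{bmatrix}$. The proofs of Proposition 2, Lemmas 1 and 2, and Theorem 2 use only this structure, so they apply.

Let $V'$ be the first $n$ rows of the matrix $V$ given by Lemma 2. By (12), the last $m$ rows equal $K_0$, and $\Gamma V'+BK_0=V'\Lambda$. Take $\tilde A$ and $\tilde M$ as in Theorem 3, with $V'$ in place of $V$, and put $\tilde K=K_0$ and $\tilde D=0$. By (15), the loss is at most $\varepsilon$ and
$$\Delta\begin{bmatrix}V'\\I\end{bmatrix}=\begin{bmatrix}V'\\I\end{bmatrix}\Lambda.$$
Theorem 1 now gives attainment. Positivity follows as before, because a white watermark is strictly causal. ∎

### D. Comparison with Open-Loop Watermarks

Assume that $\Gamma$ is Schur. This is the case in which a replay passes the $\chi^2$ test when there is no watermark [1]. Put
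$$G(z)=H^{-1/2}C(zI-\Gamma)^{-1}BS^{-1/2}.$$
We have $G\not\equiv0$, because $C(zI-\Gamma)^{-1}B=(I+C(zI-F)^{-1}FL)^{-1}G_F(z)$. Define
$$\mathcal E_0(\varepsilon)=\max\left\{\frac1{4\pi}\int_{-\pi}^{\pi}\log\det(I+G\Phi G^*)\,d\theta\ :\ \Phi(\theta)\succeq0,\ \ \frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{tr}\Phi\,d\theta\le\varepsilon\right\}.$$
The maximum is attained by water-filling on the singular values of $G(e^{i\theta})$, which gives a bounded spectral density of a real process. On $(0,\infty)$, the function $\mathcal E_0$ is positive, concave, continuous and unbounded.

**Theorem 4.** *Let $\Gamma$ be Schur and $\varepsilon>0$. Consider any open-loop scheme with $\ell\le\varepsilon$, against independent replay.*

*(a) If $P_F(N)\to0$, the miss exponent is at most $\mathcal E_0(\varepsilon)$.*

*(b) If $A$ is invertible, then $\mathcal E_0(\varepsilon)<\mathcal E(\varepsilon)$.*

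*(c) If $-\frac1N\log P_F(N)\to\infty$, then $P_M(N)\to1$.*

*Proof.* By (2), a fixed invertible linear map transforms the attack-free output $Y_N$ into $b(\omega)+H_N^{-1/2}r_N$, where
$$b(\omega)=b_0+\mathcal G_N\xi_N.$$
Here $\xi_N$ stacks the vectors $S^{1/2}\xi(t)$, $\mathcal G_N$ is the block Toeplitz matrix with symbol $G$, and $b_0$ stacks the vectors $H^{-1/2}C\Gamma^t\bar x(0)$. Both $\mathbb E|b_0|^2$ and $\|\mathcal G_N\|$ are bounded in $N$, and $r_N$ is independent of $\omega$.

(a) For every $\kappa>0$,
$$\mathcal I_N\le\tfrac12\log\det(I+\operatorname{cov}b)\le\tfrac12\log\det\big(I+(1+\kappa)\mathcal G_N\operatorname{cov}(\xi_N)\mathcal G_N^\top\big)+\tfrac12(1+\kappa^{-1})\mathbb E|b_0|^2.$$
We have $\operatorname{tr}\operatorname{cov}\xi_N\le N(\varepsilon+o(1))$. Under this constraint the last determinant is maximized by water-filling on the singular values of $\mathcal G_N$. By the block Szegő theorem [22], these are asymptotically distributed as the singular values of $G(e^{i\theta})$ with $\theta$ uniform. Thus $\limsup_N\mathcal I_N/N\le\mathcal E_0((1+\kappa)\varepsilon)$. Let $\kappa\to0$ and use (11).

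(b) As observed in [9, Proposition 3],
$$\det\Gamma=\det A\,\frac{\det U}{\det S}\,\frac{\det R}{\det H},$$
so $\Gamma$ is invertible. Restrict $(\Gamma,B,C)$ to the reachable subspace of $(\Gamma,B)$. This leaves $G$ unchanged and keeps $\Gamma$ invertible. Every feasible point of the restricted program extends by zeros to a feasible point of (9) with the same value. It suffices to find a point of value $\mathcal E_0(\varepsilon)$ that is feasible but not optimal for the restricted program. We work with that program from now on.

Let $\xi$ be a centered stationary Gaussian process, independent of $r$, such that $S^{1/2}\xi$ has the water-filling density. Let $s$ be the stationary solution of $s(t+1)=\Gamma s(t)+B\xi(t)$. Put $z=Cs+r$ and
$$\Omega=\operatorname{cov}\big((s(0),\xi(0))\mid z(t),\ t\le0\big).$$
By stationarity, $\Sigma(\Omega)=\operatorname{cov}(s(0)\mid z(t),\ t<0)$, and hence $Z=\psi(\Sigma(\Omega))$. So $\Omega$ is feasible, and its value is $\mathcal E_0(\varepsilon)$ by the prediction formula. Suppose that it is optimal.

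The program is strictly feasible. Indeed, by reachability the solution of $2Z_1=\Gamma Z_1\Gamma^\top+BB^\top$ is positive definite. For $\Omega_1=c\operatorname{diag}(Z_1,I)$ and small $c>0$,
$$\psi(\Sigma(\Omega_1))=2cZ_1-O(c^2)\succ cZ_1.$$
The Karush–Kuhn–Tucker conditions therefore hold at $\Omega$. The objective and (10) depend on $\Omega$ only through $\Sigma(\Omega)$ and $Z$. So there are symmetric matrices $P_1,P_2$ and a multiplier $\nu\ge0$ of the loss constraint such that
$$\big(\operatorname{diag}(P_2,\nu S)-[\Gamma\ \ B]^\top P_1[\Gamma\ \ B]\big)\,\Omega=0.\tag{16}$$
If $\nu$ were zero, $\Omega$ would be optimal for every larger budget. This is impossible because $\mathcal E_0$ is unbounded, so $\nu>0$.

Let $(0,e)$ belong to the range of $\Omega$. By (16), $\Gamma^\top P_1Be=0$ and $\nu Se=B^\top P_1Be$. Since $\Gamma$ is invertible, $e=0$. The range of $\Omega$ therefore lies in the graph of some matrix $K_1$.

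Next let $\varrho\in\ker\Omega$. The variable $\phi=\varrho^\top(s(0),\xi(0))$ belongs to the closed linear span of the entries of $z(t)$, $t\le0$. The spectral density of $z$ is bounded above and bounded below by $H$. So $\phi=\sum_{t\le0}c_t^\top z(t)$ with square-summable coefficients. As $\phi$ is independent of $r$, we have $0=\mathbb E[r(t)\phi]=Hc_t$ for all $t\le0$, and thus $\phi=0$.

It follows that $(s(0),\xi(0))$ lies in the range of $\Omega$ almost surely. Hence $\xi(t)=K_1s(t)$ and $s(t+1)=(\Gamma+BK_1)s(t)$. The process $s$ has a spectral density, and $e^{i\theta}I-\Gamma-BK_1$ is invertible for almost every $\theta$. The density must therefore vanish. Then $s=0$ and $\mathcal E_0(\varepsilon)=0$, a contradiction.

(c) Let $\omega'$ be an independent copy of $\omega$. By convexity, the relative entropy of the law under attack with respect to the attack-free law is at most
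$$\tfrac12\mathbb E|b(\omega')-b(\omega)|^2\le\mathbb E|b(\omega)|^2=O(N).$$
Data processing, as in (11) with the two laws exchanged, gives $(1-P_M)\log(1/P_F)=O(N)$. ∎

**Remark 3.** Part (b) applies whenever $\Gamma$ is Schur and the plant is obtained by sampling a continuous-time state equation, since $A$ is then a matrix exponential. Part (c) gives a larger separation. With $\eta_N=N^2$, detector (14) has $P_F(N)\le2^{p/2}Ne^{-N^2/4}$ and keeps the full exponent $\mathcal E(\varepsilon)$. At that false alarm level, every open-loop watermark with finite loss misses an independent replay with probability tending to one.

## V. NUMERICAL RESULTS

Consider the integrator $A=B=C=1$ with $Q=1$, $R=6$, $W=1$ and $U=12$. Then $\Sigma_e=3$, $H=9$, $P=4$, $S=16$ and $\Gamma=1/2$.

For $\varepsilon>0$ the matrices in Lemma 2 are scalars. With $\Lambda=\lambda$, equations (12) give $V^2=9(\lambda^2-1)$ and $K_0=(\lambda-\frac12)V/\lambda$. For a given $|\lambda|$, the positive sign has the smaller loss. Hence $\mathcal E(\varepsilon)=\log\lambda$, where $\lambda>1$ solves
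$$144\left(\lambda-\tfrac12\right)^2\left(1-\lambda^{-2}\right)=\varepsilon.$$
This is also Kim's equation for the feedback capacity of a first-order moving-average channel [23]. The optimal detector is
$$\xi(t)=\lambda^{-1}\xi(t-1)-\left(\lambda-\tfrac12\right)\left(1-\lambda^{-2}\right)r(t).$$

For a white watermark, the integral that defines $\mathcal E_0$ is evaluated at $\Phi\equiv\varepsilon$. It equals $\frac12\log\frac{a+\sqrt{a^2-1}}2$, where $a=\frac54+\frac{\varepsilon}{144}$. Table I lists rounded values of these formulas, with the water-filling integral evaluated by quadrature where needed. The two open-loop columns are upper bounds for any test with vanishing false alarm probability. The last column is attained by the $\chi^2$ test.

**Table I. Miss exponents in nats per sample**

| Loss $\varepsilon$ | $\lambda$ | White watermark | Any open-loop watermark, $\mathcal E_0$ | Detector (14), $\mathcal E$ |
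|---|---|---|---|---|
| 1.512 | 1.02 | 0.0069 | 0.0169 | 0.0198 |
| 29.16 | 1.25 | 0.113 | 0.159 | 0.223 |
| 243 | 2 | 0.524 | 0.539 | 0.693 |
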